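\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tn}{\lceil Tn\rceil}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\textbf{$\Omega(T)$ beyond $T=1$: partial randomness and domination\\[1mm]
for a $T$-convergent point of Euclidean space}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
For computable $T\in(0,1]$, Tadaki's halting probability $\Omega(T)$
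dominates every $T$-convergent recursively enumerable real.
For $T>1$ its defining series diverges.
We ask whether something else takes its place.
Let $T\ge1$ be computable, and call a point of $\R^d$ $T$-convergent if it is
the limit of a computable sequence of finite $T$-variation.
We prove that some point of $\R^d$ dominates all $T$-convergent reals
if and only if $T<d$ or $T=d=1$,
and that this point can then be chosen $T$-convergent.
For $T\le d$, the strongly $T$-random $T$-convergent points are exactly those
whose first $n$ digits determine $\Tn$ bits of Chaitin's $\Omega$
up to a bounded amount of advice.
In particular, all Martin-L\"of random $d$-convergent points of $\R^d$
have the same initial segment complexity, up to a constant.
Yet for $1<T\le d$ there are infinitely many strongly $T$-random
$T$-convergent points none of which dominates another.
Thus the complexity form of the Ku\v{c}era--Slaman theorem holds in every
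dimension, while its domination form holds for Martin-L\"of random points
only on the line.
\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic randomness, partial randomness, $T$-convergence,
Chaitin's $\Omega$ number, Solovay reducibility, snowflake curve,
Morse--Sard theorem
\end{quotation}

\section{Introduction}

Let $T\in(0,1]$ be computable.
Tadaki \cite{T08} calls a recursively enumerable (r.e.)\ real
\textit{$T$-convergent} if it has a computable increasing approximation
$\{a_s\}$ with $\sum_s(a_{s+1}-a_s)^T<\infty$.
He calls an r.e.\ real \textit{$\Omega(T)$-like} if it dominates all such reals.
He proved that the $\Omega(T)$-like reals are precisely the Martin-L\"of
$T$-random r.e.\ reals, and that the generalized halting probability $\Omega(T)$
is both $T$-convergent and $\Omega(T)$-like.
The case $T=1$ is the description of the random r.e.\ reals completed by
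Ku\v{c}era and Slaman \cite{KS01}.
For $T>1$ the series $\Omega(T)$ diverges, and the theory stops there.

The other two notions need not stop.
For $T\le1$, the $T$-convergence of a sequence passes uniformly to its
subsequences \cite[Lemma 6.3]{T08}.
If we make this part of the definition, we obtain the classical notion of
finite $T$-variation, which is meaningful for every $T>0$.
A real cannot be $T$-random for $T>1$, but a point of $\R^d$ can.
We therefore ask:
\textit{for $T>1$, is there an $\Omega(T)$-like point, in which dimension,
and does $T$-randomness still characterize such points?}

We answer this question for every computable $T\ge1$.
An $\Omega(T)$-like point exists in $\R^d$ exactly when $T<d$ or $T=d=1$.
So $\Omega(2)$ has a substitute in $\R^3$ but none in the plane,
although the plane contains random $2$-convergent points.
For $T\le d$, strong $T$-randomness characterizes the $T$-convergent points
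which are complete with respect to conditional program-size complexity.
It characterizes the $\Omega(T)$-like ones only when $T=1$.

Section \ref{prelim} fixes the notation,
and Section \ref{previous} recalls the earlier work.
The two main results are stated in Section \ref{new},
where they are reduced to theorems proved in Section \ref{proofs}.
Section \ref{degrees} concerns Turing degrees.
There we show that Martin-L\"of $T$-random $T$-convergent points are Turing
complete for computable $T\in[1,d]$, and we identify the sets computable from
all Martin-L\"of random $T$-convergent points for rational $T>d$.
Section \ref{conclusion} states two remaining questions.

\section{Preliminaries}\label{prelim}

\subsection{Basic notation}

The letters $d$ and $e$ denote positive integers.
On $\R^d$ we use the maximum norm $\abs{\cdot}$.
We write $B(x,\rho)$ for the closed ball and $\one$ for $(1,\dots,1)$.
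A \textit{dyadic cube} $Q$ of level $n\in\N$ is a product of $d$ intervals
of the form $[j2^{-n},(j+1)2^{-n})$ with $j\in\Z$, and $\ell(Q)=2^{-n}$.
Its \textit{neighbors} are the $3^d$ dyadic cubes of level $n$ whose closures
meet that of $Q$, including $Q$ itself.
The dyadic cube of level $n$ containing $x$ is denoted by $x_n$.
For $x\in[0,1)$ it amounts to the first $n$ bits of $x$.
The neighbors of $x_n$ cover $B(x,2^{-n})$.
As an oracle, $x$ means the sequence $\{x_n\}$.

We write $u\asymp v$ if $u/v$ lies between two positive constants.
A map $F$ is \textit{$\gamma$-H\"older} if
$\abs{F(s)-F(t)}=O(\abs{s-t}^\gamma)$.
Increasing sequences are strictly increasing.

\subsection{Algorithmic information theory}

See \cite{DH10} for the facts in this subsection.
Fix an optimal prefix-free machine $U$.
Let $H(u)$ be the program-size complexity of a finite object $u$,
and $H(u\mid v)$ its complexity when $v$ is given.
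A family of pairs $(u,v)$ satisfies $H(u\mid v)=O(1)$ if and only if
one can enumerate, given $v$, a list of bounded size which contains $u$.
This relation is transitive and implies $H(u)\le H(v)+O(1)$.
For initial segments it is the relative $K$-reducibility of \cite{DHL04}.
By the relativization of Meyer's theorem \cite{L69},
if $H(\alpha_n\mid x_n)=O(1)$ then $x$ computes the real $\alpha$.

For $0<T\le1$ let $\Omega(T)=\sum_{p\in\operatorname{dom}U}2^{-\abs{p}/T}$,
and let $\Omega=\Omega(1)$.
The real $\Omega\in(0,1)$ is r.e., Martin-L\"of random and Turing complete,
and $H(\Omega_n)-n\to\infty$.

\subsection{Partial randomness}

Let $\CC=\{\CC_k\}_{k\ge1}$ be a uniformly r.e.\ sequence of sets of dyadic
cubes in $\R^d$.
A point \textit{passes} $\CC$ if it lies outside $\bigcup\CC_k$ for some $k$.
The \textit{$T$-weight} of a set of dyadic cubes is the sum of $\ell(Q)^T$
over its members.

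\begin{definition}[$T$-randomness]
The sequence $\CC$ is a Martin-L\"of $T$-test if each $\CC_k$ has $T$-weight
at most $2^{-k}$.
It is a vehement $T$-test if each $\bigcup\CC_k$ is covered by some set of
dyadic cubes of $T$-weight at most $2^{-k}$.
A point is Martin-L\"of $T$-random if it passes all tests of the first kind,
and strongly $T$-random if it passes all tests of the second kind.
\end{definition}

After interleaving the binary expansions of the coordinates,
these become the usual notions with exponent $T/d$.
The first is due to Tadaki \cite{T02}.
The second is the strong randomness of Calude, Staiger and Terwijn \cite{CST06},
in an equivalent form treated by Reimann \cite{R08}.
For $T=d$, both are Martin-L\"of randomness for Lebesgue measure.
For computable $T$, a point $x$ is Martin-L\"of $T$-random if and only if
$H(x_n)\ge Tn-O(1)$ \cite{T02}.

\section{Previous results on $T$-convergence with $T\le1$}\label{previous}

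The part of Tadaki's theory which we continue is the following.

\begin{theorem}[Tadaki \cite{T08}]\label{tadaki}
Let $T\in(0,1]$ be computable.
For an r.e.\ real $\alpha\in(0,1)$, the following are equivalent:
\begin{enumerate}
\item $\alpha$ is Martin-L\"of $T$-random.
\item $\alpha$ is $\Omega(T)$-like.
\item $H(\beta_n)\le H(\alpha_n)+O(1)$ for every $T$-convergent r.e.\ real $\beta$.
\end{enumerate}
The real $\Omega(T)$ is $T$-convergent and satisfies these conditions.\qed
\end{theorem}

We use two facts from the case $T=1$.
The first is the argument of Ku\v{c}era and Slaman, in the form given in
\cite[Lemma 5.2]{T08}.

\begin{lemma}[\cite{KS01,T08}]\label{ks}
Let $\{\delta_s\}$ be a computable sequence of positive rationals with finite sum.
There are a computable increasing sequence $\{t_s\}$ of positive rationals
converging to $\Omega$ and $c\in\N$ such that
$\delta_s\le c(t_{s+1}-t_s)$ for all $s$.\qed
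\end{lemma}

\begin{theorem}[Barmpalias and Lewis-Pye \cite{BL17}]\label{blp}
If $\{b_s\}$ and $\{t_s\}$ are computable increasing sequences of rationals
converging to $\beta\in\R$ and to $\Omega$,
then $(\beta-b_s)/(\Omega-t_s)$ has a finite limit.\qed
\end{theorem}

The closest earlier result without monotonicity also concerns $T=1$.
The limits of computable sequences of finite variation are the differences of
r.e.\ reals \cite{AWZ00}.
Zheng and Rettinger extended domination to limits of arbitrary computable
sequences \cite{ZR04}, and showed that the random differences of r.e.\ reals
form the top degree among all such differences \cite{RZ05}.
This is the case $T=d=1$ of our subject.
Titov extended Theorem \ref{blp} beyond the r.e.\ reals under hypotheses of
monotonicity or bounded variation, while Sirotenko and Titov showed that its
analogue for the reducibility of Zheng and Rettinger fails; see \cite{ST26}.
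Kumabe, Miyabe, Mizusawa and Suzuki \cite{KMMS19} studied H\"older reductions
between r.e.\ reals.
Gu, Lutz and Mayordomo \cite{GLM06} studied points on computable curves of
finite length.
We know of no earlier treatment of random or complete points of finite
$T$-variation for $T>1$.

\section{New results on $T$-convergence with $T\ge1$}\label{new}

\textit{From now on $T$ is a computable real with $T\ge1$.}
The map $n\mapsto\Tn$ is then recursive and injective.

\begin{definition}[$T$-convergence]
A sequence $\{a_s\}$ in $\R^d$ is $T$-convergent if the sums
\begin{equation}\label{var}
  \sum_{j<k}\abs{a_{s_{j+1}}-a_{s_j}}^T\qquad(s_0<s_1<\dots<s_k)
\end{equation}
have a common bound.
A point is $T$-convergent if it is the limit of a computable $T$-convergent
sequence in $\Q^d$.
\end{definition}

The subsequences matter here.
For $T>1$, the sum over consecutive terms alone can always be made finite by
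subdividing the steps.
A point is $T$-convergent if and only if all its coordinates are.

If $F\colon[0,1]\to\R^d$ is computable and $1/T$-H\"older,
then $F(\Omega)$ is $T$-convergent.
Indeed, $\{F(t_s)\}$ is $T$-convergent for every increasing $\{t_s\}$,
and by Minkowski's inequality it remains so when the $s$th term is replaced
by a rational point within $2^{-s}$.

\begin{definition}[timing]
A timing of $x\in\R^d$ consists of a computable sequence $\{a_s\}$ in $\Q^d$
converging to $x$, a computable increasing sequence $\{t_s\}$ of positive
rationals converging to $\Omega$, and an integer $c\ge1$, such that
\[
  \abs{a_s-a_{s'}}^T\le c\abs{t_s-t_{s'}}\qquad\text{for all }s,s'.
\]
Its occupation measure $\mu$ places mass $t_{s+1}-t_s$ at $a_s$, for each $s$.
\end{definition}

\begin{lemma}\label{timing}
Every $T$-convergent point $x$ has a timing, and satisfies
$H(x_n\mid\Omega_{\Tn})=O(1)$.
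\end{lemma}

\begin{proof}
Let $\{a_s\}$ witness the $T$-convergence of $x$.
Let $v_s$ be the largest of the sums \eqref{var} with $s_k\le s$.
Then $\{v_s\}$ is a bounded computable sequence of reals, and
$\abs{a_{s'}-a_s}^T\le v_{s'}-v_s$ for $s<s'$.
Compute rationals $\delta_s$ with $0<\delta_s-(v_{s+1}-v_s)<2^{-s}$.
Lemma \ref{ks} now gives a timing.

Given $\Omega_{\Tn}$, we recover $n$ and find $s$ with $t_s$ in the interval
$\Omega_{\Tn}$.
Then $\abs{x-a_s}\le c2^{-n}$, which leaves boundedly many candidates for $x_n$.
\end{proof}

\begin{definition}[domination and $\Omega(T)$-likeness]\label{dom}
A point $x\in\R^d$ dominates $y\in\R^e$ if there are a partial recursive
$f\colon\Q^d\times\N\to\Q^e$ and $c\in\N$ such that,
whenever $\abs{x-q}\le2^{-n}$, the value $f(q,n)$ is defined and
$\abs{y-f(q,n)}\le c2^{-n}$.
A point is $\Omega(T)$-like if it dominates every $T$-convergent real.
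\end{definition}

Working coordinatewise, an $\Omega(T)$-like point dominates the $T$-convergent
points of every dimension.
The next lemma shows that Definition \ref{dom} agrees with the reducibility of
Zheng and Rettinger, and hence with Solovay's domination on r.e.\ reals
\cite{ZR04}.
A closely related description for reals is given in \cite{KMS}.

\begin{lemma}\label{zr}
Let $x$ and $y$ be limits of computable sequences of rational points.
Then $x$ dominates $y$ if and only if there are such sequences $a_s\to x$,
$b_s\to y$ and a constant $c$ with
$\abs{y-b_s}\le c(\abs{x-a_s}+2^{-s})$ for all $s$.
\end{lemma}

\begin{proof}
Given such sequences, let $f(q,n)=b_s$ for the first $s\ge n$ with
$\abs{a_s-q}\le2^{1-n}$.
If $\abs{x-q}\le2^{-n}$, then $s$ exists and $\abs{y-b_s}\le4c2^{-n}$.

Conversely, let $f$ and $c$ witness domination.
Take any computable $a_s\to x$ and $b_s\to y$ with $\abs{x-a_s}\le1$.
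For each $k$, all large $s$ have the property that $f(a_s,n)$ is defined and
within $(c+1)2^{-n}$ of $b_s$ for every $n\le k$.
Search for such an $s=s(k)\ge k$.
Using the largest $n\le k$ with $\abs{x-a_{s(k)}}\le2^{-n}$, we get
\[
  \abs{y-b_{s(k)}}\le(2c+1)2^{-n}\le(4c+2)\bigl(\abs{x-a_{s(k)}}+2^{-k}\bigr).
  \qedhere
\]
\end{proof}

The first main result continues the equivalence of (i) and (iii) in
Theorem \ref{tadaki}.

\begin{theorem}[main result on complexity]\label{main1}
Let $T$ be computable with $1\le T\le d$, and let $x\in\R^d$ be $T$-convergent.
The following are equivalent:
\begin{enumerate}
\item $x$ is strongly $T$-random.
\item Every timing of $x$ satisfies $\mu(B(x,\rho))=O(\rho^T)$ for $\rho>0$.
\item Some timing of $x$ satisfies $\mu(B(x,\rho))=O(\rho^T)$ for $\rho>0$.
\item $H(\Omega_{\Tn}\mid x_n)=O(1)$.
\item $H(\beta_n\mid x_n)=O(1)$ for every $T$-convergent real $\beta$.
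\end{enumerate}
If $T=d$, they are also equivalent to each of the following:
\begin{enumerate}\setcounter{enumi}{5}
\item $H(x_n)=H(\Omega_{dn})+O(1)$.
\item $H(y_n)\le H(x_n)+O(1)$ for every $d$-convergent $y\in\R^d$.
\item $x$ is Martin-L\"of random.
\end{enumerate}
\end{theorem}

The second describes what becomes of condition (ii) of Theorem \ref{tadaki}.

\begin{theorem}[main result on domination]\label{main2}
Let $T\ge1$ be computable.
\begin{enumerate}
\item $\R^d$ contains an $\Omega(T)$-like point if and only if $T<d$ or $T=d=1$.
In that case it contains one which is $T$-convergent and strongly $T$-random.
\item A $1$-convergent point of $\R^d$ is $\Omega(1)$-like if and only if it is
strongly $1$-random.
\item If $1<T\le d$, then $\R^d$ contains infinitely many strongly $T$-random
$T$-convergent points none of which dominates another.
In particular, none of them is $\Omega(T)$-like.
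\end{enumerate}
\end{theorem}

The negative half of (i) covers all points of $\R^d$,
whether or not they have computable approximations.
For $T=d\ge2$ it cannot come from counting bits, since by Theorem \ref{main1}
a random $d$-convergent point already holds all the necessary information.
The obstruction is the Morse--Sard theorem.

We now derive both main results from the theorems of Section \ref{proofs}.

\begin{proof}[Proof of Theorem \ref{main1}]
Lemma \ref{heavy} gives (i) $\Rightarrow$ (ii), and Lemma \ref{timing} gives
(ii) $\Rightarrow$ (iii).
Theorem \ref{list} gives (iii) $\Rightarrow$ (iv), and Theorem \ref{back} gives
(iv) $\Rightarrow$ (i).
The implication (iv) $\Rightarrow$ (v) follows from Lemma \ref{timing} applied
to $\beta$.

Assume (v).
Let $z=\Phi(\Omega)$, where $\Phi$ is the curve of Theorem \ref{snow} in
$\R^{d+1}$.
The coordinates of $z$ are $T$-convergent, so $H(z_n\mid x_n)=O(1)$.
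By Lemma \ref{curve}, $H(\Omega_{\Tn}\mid z_n)=O(1)$.
Hence (iv) holds.

Now let $T=d$, so that (i) and (viii) are the same condition.
Lemma \ref{timing} gives (iv) $\Rightarrow$ (vi) $\Rightarrow$ (vii).
Finally, apply (vii) to $y=P(\Omega)$, where $P$ is the Peano curve defined
after Lemma \ref{euler}.
By Lemma \ref{curve} we get $H(x_n)\ge H(\Omega_{dn})-O(1)\ge dn-O(1)$,
which is (viii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
By Theorem \ref{read}, a point $x$ is $\Omega(T)$-like if and only if there are
a partial recursive $f$ and an integer $c\ge1$ such that
\begin{equation}\label{reads}
  \abs{x-q}\le2^{-n}\ \Longrightarrow\
  f(q,n)\text{ is defined and }\abs{\Omega-f(q,n)}\le c2^{-Tn}.
\end{equation}
Taking for $q$ a corner of $x_n$, we see that \eqref{reads} implies
$H(\Omega_{\Tn}\mid x_n)=O(1)$.
As $H(x_n)\le dn+O(\log n)$, this forces $T\le d$,
and then $x$ is strongly $T$-random by Theorem \ref{back}.

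(i) We have just excluded $T>d$, and Theorem \ref{critical} excludes $T=d\ge2$.
If $T=d=1$, then $x=\Omega$ satisfies \eqref{reads}.
If $T<d$, take the curve $\Phi$ of Theorem \ref{snow} in $\R^d$.
The point $\Phi(\Omega)$ is $T$-convergent and dominates itself,
so it is $\Omega(T)$-like by Theorem \ref{read}.

(ii) One direction has been shown.
Let $x$ be $1$-convergent and strongly $1$-random, and fix a timing.
Each coordinate of $a_s+(c+1)t_s\one$ increases with $s$.
By Theorem \ref{blp}, the vector $(x-a_s)/(\Omega-t_s)$ therefore has a limit $v$.

Suppose that $v=0$.
For any $\varepsilon>0$ there is $r$ such that all $a_s$ with $s\ge r$ lie within
$\rho=\varepsilon(\Omega-t_r)$ of $x$.
Then $\mu(B(x,\rho))\ge\rho/\varepsilon$, contrary to Theorem \ref{main1}.
So $v\ne0$, and $\Omega-t_s=O(\abs{x-a_s})$ for large $s$.
By Lemma \ref{zr}, $x$ dominates $\Omega$, which is \eqref{reads} for $T=1$.

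(iii) Theorem \ref{antichain} provides the points.
They are $T$-convergent and strongly $T$-random by Lemma \ref{curve} and
Theorem \ref{back}.
\end{proof}

\section{The completion of the proofs of the main results}\label{proofs}

\subsection{The occupation measure}

Fix a timing of $x\in\R^d$.
Call a dyadic cube $Q$ \textit{$k$-heavy} if $\mu(Q)>3^d2^k\ell(Q)^T$.
This property is r.e.\ in $k$ and $Q$.
For a set $\mathcal{A}$ of dyadic cubes, let $\mathcal{A}^*$ be the set of
neighbors of its maximal members.

\begin{lemma}\label{heavy}
If $\mathcal{A}$ is a set of $k$-heavy cubes, then $\mathcal{A}^*$ has
$T$-weight at most $2^{-k}$ and covers every neighbor of every member of
$\mathcal{A}$.
Hence the sets $\CC_k$ of all neighbors of $k$-heavy cubes form a vehement
$T$-test.
If $x$ passes this test, then $\mu(B(x,\rho))=O(\rho^T)$.
\end{lemma}

\begin{proof}
The maximal members of $\mathcal{A}$ are disjoint and $\mu(\R^d)<1$,
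so their $T$-weight is at most $3^{-d}2^{-k}$.
If $Q\subset Q'$, the neighbors of $Q'$ cover those of $Q$.
This proves the first two assertions.
If $x\notin\bigcup\CC_k$, no neighbor of any $x_n$ is $k$-heavy.
Then $\mu(B(x,2^{-n}))\le9^d2^k2^{-Tn}$ for all $n$.
\end{proof}

\begin{theorem}\label{list}
If a timing of $x$ satisfies $\mu(B(x,\rho))=O(\rho^T)$,
then $H(\Omega_{\Tn}\mid x_n)=O(1)$.
\end{theorem}

\begin{proof}
Put $m=\Tn$.
Given $x_n$, enumerate the intervals $(t_s)_m$ for those $s$ such that $a_s$
lies in a neighbor of $x_n$.
The list contains $\Omega_m$, because $a_s\to x$, $t_s\to\Omega$ and $\Omega$
is irrational.
Let $K$ be its size, and choose one such $s$ for each of its members.

Put $a(t)=a_r$ for $t\in[t_r,t_{r+1})$.
Then $\mu$ is the image of Lebesgue measure on $[t_0,\Omega)$ under this map.
If $s$ is chosen and $t<\Omega$ lies in $J_s=[t_s,t_s+2^{-m})$, then
$\abs{a(t)-a_s}\le c2^{-n}$, and so $\abs{a(t)-x}\le(c+2)2^{-n}$.
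The chosen $t_s$ lie in distinct dyadic intervals of level $m$.
Hence all but at most two of the $J_s$ are contained in $[t_0,\Omega)$,
and no real belongs to more than two of them.
Therefore
\[
  (K-2)2^{-m-1}\le\mu\bigl(B(x,(c+2)2^{-n})\bigr)=O(2^{-Tn}),
\]
and $K$ is bounded independently of $n$.
\end{proof}

\begin{theorem}\label{back}
Let $T\le d$.
If $x\in\R^d$ and $H(\Omega_{\Tn}\mid x_n)=O(1)$, then $x$ is strongly $T$-random.
\end{theorem}

\begin{proof}
Let $c\in\N$ be a bound.
For a dyadic cube $Q$ of level $n$, let $\Lambda(Q)$ be the union of the dyadic
intervals $I$ of level $\Tn$ with $H(I\mid Q)\le c$.
Its measure is at most $2^c\ell(Q)^T$.
Given a vehement $T$-test $\CC$, put
\[
  G_k=\bigcup_{Q\in\CC_k}\ \bigcap_{Q'\supset Q}\Lambda(Q'),
\]
where $Q'$ runs over the finitely many dyadic cubes containing $Q$.
The $G_k$ are uniformly r.e.\ unions of dyadic intervals,
and $x\in\bigcup\CC_k$ implies $\Omega\in G_k$.

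Let $\mathcal{R}$ be a cover of $\bigcup\CC_k$ by disjoint dyadic cubes,
of $T$-weight at most $2^{-k}$.
Let $\mathcal{M}$ be the set of maximal members of $\CC_k\cup\mathcal{R}$.
Each $Q\in\mathcal{M}$ is a disjoint union of members $R$ of $\mathcal{R}$.
For these, $\sum(\ell(R)/\ell(Q))^d=1$, and so $\ell(Q)^T\le\sum\ell(R)^T$
because $T\le d$.
Thus $\mathcal{M}$ has $T$-weight at most $2^{-k}$.
Since $G_k\subset\bigcup_{Q\in\mathcal{M}}\Lambda(Q)$,
the measure of $G_k$ is at most $2^{c-k}$.
As $\Omega$ is Martin-L\"of random, $x$ passes $\CC$.
\end{proof}

\subsection{Curves}

The constructions here are effective versions of those of Peano \cite{P90}
and Assouad \cite{A83}.
We give the details because we need computability, and also control of the
double points.

A \textit{generator} of size $L\ge3$ and length $M$ is a sequence
$p_0=0,\,p_1,\dots,p_M=L\one$ in $\{0,\dots,L\}^d$ with
$p_{i+1}-p_i\in\{-1,1\}^d$, such that the $M$ unit cubes having the segments
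$[p_i,p_{i+1}]$ as diagonals are distinct.
Thus $L\le M\le L^d$.
The \textit{straight} generator $p_i=i\one$ has length $L$.
The coordinates of each $p_i$ are all even or all odd, and a unit cube has
exactly one corner of each of these two kinds.
So the cubes are distinct precisely when no segment is used twice.

Take a computable sequence of generators of a common size $L$ and of lengths
$M_1,M_2,\dots$, and put $N_k=M_1\cdots M_k$ and $N_0=1$.
The intervals $[j/N_k,(j+1)/N_k]\subset[0,1]$ are called \textit{$k$-intervals}.
We define polygonal paths $F_k$, starting from $F_0(t)=t\one$.
The path $F_k$ maps each $k$-interval linearly onto a diagonal of a closed cube
of the grid of mesh $L^{-k}$, which we call the \textit{cell} of the interval.
To obtain $F_{k+1}$, replace each such diagonal by a copy of the $(k+1)$th
generator.
The copy is made by the coordinatewise affine map of $[0,L]^d$ onto the cell
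which sends $0$ and $L\one$ to the first and last point of the diagonal.

By induction, distinct $k$-intervals have distinct cells.
The limit $F=\lim_kF_k$ is computable, agrees with $F_k$ at the ends of the
$k$-intervals, and maps each $k$-interval into its cell.
We call $F$ a \textit{$T$-curve} if $N_k\asymp L^{Tk}$.

\begin{lemma}\label{curve}
\hfill
\begin{enumerate}
\item A $T$-curve $F$ is $1/T$-H\"older.
For each $\alpha\in[0,1)$, both $H(F(\alpha)_n\mid\alpha_{\Tn})$ and
$H(\alpha_{\Tn}\mid F(\alpha)_n)$ are bounded.
\item Let $L^T\le M\le L^d$.
There is a recursive set $S$ such that the lengths $M_k=M$ for $k\in S$ and
$M_k=L$ for $k\notin S$ satisfy $N_k\asymp L^{Tk}$.
If $T>1$, then $S$ is infinite.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $1/N_{k+1}<\abs{s-t}\le1/N_k$, then $s$ and $t$ lie in equal or
consecutive $k$-intervals.
Hence $\abs{F(s)-F(t)}\le2L^{-k}=O(\abs{s-t}^{1/T})$.
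This also gives the first bound.
For the second, compute $k$ with $L^{-k}\asymp2^{-n}$.
The cube $F(\alpha)_n$ meets the cells of boundedly many $k$-intervals,
and we can list these intervals.
One of them contains $\alpha$, and each has length $\asymp2^{-Tn}$.

(ii) Let $D_k=\log_LN_k-Tk$.
Compute a rational within $1$ of $D_k$, and put $k+1$ into $S$ exactly when this
rational is negative.
Then $D_k$ changes by at most $d$ at each step.
It can rise only when $D_k\le1$, and fall only when $D_k\ge-1$.
So it is bounded.
If $S$ is finite, then $N_k\asymp L^k$, and so $T=1$.
\end{proof}

\begin{theorem}[effective form of Assouad's snowflake embedding]\label{snow}
If $1\le T<d$, there is a $T$-curve $\Phi$ in $\R^d$ with
$\abs{\Phi(s)-\Phi(t)}\asymp\abs{s-t}^{1/T}$ for $s\ne t$.
\end{theorem}

\begin{proof}
Call a generator \textit{simple} if its vertices are distinct and
$p_1,\dots,p_{M-1}\in[1,L-1]^d$.
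The straight generator is simple.
We first construct a simple generator of size $L=4r$ and length $4r^d$,
for odd $r$.

Since $r$ is odd, the grid $G=\{2,6,\dots,4r-2\}^d$ has a back-and-forth
Hamiltonian path from $2\cdot\one$ to $(L-2)\one$ with steps $\pm4e_j$,
where $e_1,\dots,e_d$ is the standard basis.
Let $\sigma_j\in\{-1,1\}^d$ have the entry $-1$ in exactly its first $j-1$ places.
Replace each edge $\{p,p+4e_j\}$ of the path by the four steps through
\[
  p,\quad p+\sigma_j,\quad p+2e_j,\quad p+4e_j-\sigma_j,\quad p+4e_j,
\]
taken in the direction of travel.
Add the vertices $0,\one$ at the start and $(L-1)\one,L\one$ at the end.
The length is $4r^d$, and the vertices with even coordinates are clearly distinct.

A vertex with odd coordinates has a unique expression $p+\sigma$ with $p\in G$
and $\sigma\in\{-1,1\}^d$.
The $2d$ vectors $\pm\sigma_j$ are distinct, so such a vertex determines the edge
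which produced it.
The added vertices $\one$ and $(L-1)\one$ would correspond to edges leaving $G$,
so they are not repeated.
Thus the generator is simple.

Choose $r$ with $(4r)^T\le4r^d$.
By Lemma \ref{curve}, this generator and the straight one can be combined into a
$T$-curve $\Phi=\lim_kF_k$.
The vertices of each $F_k$ are distinct, because new vertices lie in the
interiors of the previous cells.

Suppose that the cells of two $(k+1)$-intervals meet, and that these intervals
lie in different $k$-intervals $I$ and $I'$.
A common point is on the boundary of the cells of both $I$ and $I'$.
By simplicity, each of the two small cells is the first or the last in its copy
of the generator.
Hence they contain the images of an end of $I$ and of an end of $I'$,
respectively.
These two vertices of $F_k$ are at distance at most $2L^{-k-1}<L^{-k}$,
so they coincide.
Therefore $I$ and $I'$ are consecutive.

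It follows that, if $\abs{s-t}>2/N_k$, then $\Phi(s)$ and $\Phi(t)$ lie in
disjoint cubes of the grid of mesh $L^{-k-1}$, and so
$\abs{\Phi(s)-\Phi(t)}\ge L^{-k-1}$.
Taking the least such $k$ gives the lower bound.
The upper bound is in Lemma \ref{curve}.
\end{proof}

\begin{lemma}\label{euler}
Let $d\ge2$.
There are generators $A$ and $B$ of size $3$ and length $M=3^d$ such that
$p_2=p_{M-1}$ in $A$ and $p_2\ne p_{M-1}$ in $B$.
\end{lemma}

\begin{proof}
On $\{0,2\}^d\cup\{1,3\}^d$, join two points when their difference is in
$\{-1,1\}^d$.
This graph has $3^d$ edges.
It is connected, since every vertex is adjacent to one of the adjacent vertices
$u=\one$ and $v=2\cdot\one$.
The vertices $0$ and $3\cdot\one$ have degree $1$, and all other degrees are even.
So the Euler trails from $0$ to $3\cdot\one$ are generators of length $3^d$,
and all of them have $p_{M-1}=v$.

Let $w=(0,2,\dots,2)$.
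The edges $uv$ and $uw$ lie on the cycle $u,v,(1,3,\dots,3),w$.
Deleting the vertex $0$ and one of these two edges leaves a connected graph.
Its vertices of odd degree are $3\cdot\one$ and $v$ in the first case,
and $3\cdot\one$ and $w$ in the second.
Hence there are an Euler trail $A$ beginning with $0,u,v$
and an Euler trail $B$ beginning with $0,u,w$.
\end{proof}

Let $P$ be the $d$-curve in $\R^d$ which uses $A$ at every step.
For $d=1$, let $P$ be the identity, which uses the straight generator.
We call $P$ the \textit{Peano curve}.

\begin{theorem}\label{read}
Let $\Phi$ be the curve of Theorem \ref{snow} in any dimension greater than $T$.
For a point $x$ of any dimension, the following are equivalent:
$x$ is $\Omega(T)$-like; $x$ dominates $\Phi(\Omega)$;
$x$ satisfies \eqref{reads} for some $f$ and $c$.
\end{theorem}

\begin{proof}
The first condition implies the second, since $\Phi(\Omega)$ is $T$-convergent.

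Let $x$ dominate $\Phi(\Omega)$ by means of $g$ and $c$.
On input $(q,n)$, search for a rational $t\in[0,1]$ with
$\abs{\Phi(t)-g(q,n)}<(c+1)2^{-n}$.
If $\abs{x-q}\le2^{-n}$, the search succeeds and
$\abs{\Phi(t)-\Phi(\Omega)}<(2c+1)2^{-n}$.
Hence $\abs{t-\Omega}=O(2^{-Tn})$, which gives \eqref{reads}.

Assume \eqref{reads}, and let $\beta$ be a $T$-convergent real with a timing
$\{b_s\},\{t_s\}$.
On input $(q,n)$, search for $s$ with $t_s>f(q,n)-2c2^{-Tn}$ and output $b_s$.
If $\abs{x-q}\le2^{-n}$, the search succeeds and $\Omega-t_s<3c2^{-Tn}$.
So $\abs{\beta-b_s}=O(2^{-n})$, and $x$ dominates $\beta$.
\end{proof}

\subsection{Two obstructions to domination}

A reduction is only required to be correct near a single point.
The next lemma turns it into a geometric constraint on an effectively open set.

\begin{lemma}\label{consistent}
Let $x\in\R^d$ and $y\in\R^e$.
Let $f$ be partial recursive, and let $\{\varepsilon_n\}$ be a computable
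sequence of positive rationals.
Suppose that $f(q,n)$ is defined and $\abs{y-f(q,n)}<\varepsilon_n$ whenever
$\abs{x-q}\le2^{-n}$.
Then there are uniformly effectively open sets $W_N\subset\R^d\times\R^e$
containing $(x,y)$ such that, for all $(a,b),(a',b')\in W_N$ and $n\le N$,
\[
  \abs{a-a'}\le2^{-n-1}\ \Longrightarrow\ \abs{b-b'}<2\varepsilon_n.
\]
\end{lemma}

\begin{proof}
Let $(a,b)\in W_N$ if, for all $n\le N$ and all $q\in2^{-n}\Z^d$, either
$\abs{a-q}>2^{-n}$, or $f(q,n)$ is defined and $\abs{b-f(q,n)}<\varepsilon_n$.
Each of these conditions is effectively open, and on a bounded box only a
computable finite set of them can fail.
So $W_N$ is effectively open, uniformly in $N$, and it contains $(x,y)$.

Given $a$ and $a'$ as in the statement, choose $q\in2^{-n}\Z^d$ with
$\abs{a-q}\le2^{-n-1}$.
Then $\abs{a'-q}\le2^{-n}$, so both $b$ and $b'$ are at distance less than
$\varepsilon_n$ from $f(q,n)$.
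\end{proof}

For the first obstruction we use Bates's form of the Morse--Sard theorem
\cite{B93}:
\textit{if $d\ge2$ and $g\colon\R^d\to\R$ is of class $C^{d-1}$ with Lipschitz
derivatives of order $d-1$, then the set of critical values of $g$ is null.}

\begin{lemma}\label{packing}
Let $d\ge2$.
From a positive integer $R$ one can compute $M$ such that no points
$a_1,\dots,a_M\in[-R,R]^d$ satisfy $\abs{i-j}/M\le\abs{a_i-a_j}^d$ for all $i,j$.
\end{lemma}

\begin{proof}
For given $R$ and $M$, the existence of such points is decidable by Tarski's
theorem on the real field.
So it is enough to show that some $M$ works.

Suppose that none does.
Then a subsequence of the corresponding sets $\{(a_i,i/M):1\le i\le M\}$
converges in the Hausdorff metric to a compact set
$\Gamma\subset[-R,R]^d\times[0,1]$.
This set projects onto $[0,1]$, and $\abs{t-t'}\le\abs{a-a'}^d$ for all
$(a,t),(a',t')\in\Gamma$.
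Thus $\Gamma$ is the graph of a function $g$ from a compact set $E$ onto $[0,1]$
with $\abs{g(a)-g(a')}\le\abs{a-a'}^d$.

Prescribe the value $0$ on $E$ for all derivatives of orders $1,\dots,d-1$.
By Whitney's extension theorem in its Lipschitz form
\cite[Chapter VI, Theorem 4]{S70}, $g$ extends, with these derivatives, to a
$C^{d-1}$ function on $\R^d$ whose derivatives of order $d-1$ are Lipschitz.
Since $d\ge2$, every point of $E$ is critical.
So $[0,1]$ consists of critical values, contrary to Bates's theorem.
\end{proof}

\begin{theorem}\label{critical}
If $d\ge2$, no point of $\R^d$ is $\Omega(d)$-like.
\end{theorem}

\begin{proof}
Suppose that $x\in\R^d$ is $\Omega(d)$-like.
By Theorem \ref{read}, we can apply Lemma \ref{consistent} with $y=\Omega$ and
$\varepsilon_n=(c+1)2^{-dn}$.
It yields sets $W_N$ and an integer $D\ge2$, independent of $N$, such that
\begin{equation}\label{flat}
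  \abs{t-t'}\le\bigl(D\max\{\abs{a-a'},2^{-N}\}\bigr)^d
\end{equation}
for all $(a,t),(a',t')\in W_N$ with $t,t'\in(0,1)$.
Indeed, \eqref{flat} is trivial if the maximum exceeds $1/2$.
Otherwise we use the $n$ for which the maximum lies in $(2^{-n-2},2^{-n-1}]$.

Fix an integer $r>\abs{x}$, and let
\[
  V_N=\{t\in(0,1):(a,t)\in W_N\text{ for some }a\text{ with }\abs{a}<r\}.
\]
These sets are uniformly effectively open, and they contain $\Omega$.

Given $k\ge1$, compute $M$ from $R=2^kDr$ by Lemma \ref{packing}.
Put $\varepsilon=2^{-dk}/M$, and compute $N=N(k)$ with $(D2^{-N})^d<\varepsilon$.
Suppose that $V_N$ contains $t_1<\dots<t_M$ with all gaps at least $\varepsilon$,
and let $a_1,\dots,a_M$ be corresponding points.
By \eqref{flat}, $\abs{i-j}\varepsilon\le(D\abs{a_i-a_j})^d$ for all $i,j$.
Then the points $2^kDa_i$ contradict the choice of $M$.

So a maximal $\varepsilon$-separated subset of $V_N$ has fewer than $M$ points,
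and the measure of $V_N$ is at most $2\varepsilon M\le2^{-k}$.
Thus $\{V_{N(k)}\}$ is a Martin-L\"of test which $\Omega$ fails,
a contradiction.
\end{proof}

The second obstruction comes from double points.
The point $F(\Omega)$ retains a trace of where the curve $F$ meets itself.

\begin{theorem}\label{antichain}
Let $1<T\le d$.
There are $T$-curves $F^0,F^1,\dots$ in $\R^d$ such that $F^i(\Omega)$ does not
dominate $F^j(\Omega)$ for $i\ne j$.
\end{theorem}

\begin{proof}
Take the infinite recursive set $S$ of Lemma \ref{curve} for $L=3$ and $M=3^d$.
Split it into disjoint infinite recursive sets $S_0,S_1,\dots$.
The $k$th generator of $F^i$ is $A$ if $k\in S_i$, is $B$ if
$k\in S\setminus S_i$, and is straight otherwise.
All these $T$-curves have the same $k$-intervals.

Let $i\ne j$, and suppose that $F^i(\Omega)$ dominates $F^j(\Omega)$ with
constant $c$.
Apply Lemma \ref{consistent} with $\varepsilon_n=(c+1)2^{-n}$, and put
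\[
  V_N=\{t\in(0,1):(F^i(t),F^j(t))\in W_N\}.
\]
These sets are uniformly effectively open, and they contain $\Omega$.
Fix $h$ with $3^h\ge48(c+1)$.
Let $n(k)$ be the largest $n$ with $2\cdot3^{-k-h}\le2^{-n-1}$.
Then $2^{-n(k)}<8\cdot3^{-k-h}$, and so $2\varepsilon_{n(k)}<3^{-k-1}$.

Let $k\in S_i$, and let $I$ be a $(k-1)$-interval.
Let $s,t\in I$ be the times of the vertices $p_2$ and $p_{M-1}$ of the $k$th
generator.
By Lemma \ref{euler}, $F^i(s)=F^i(t)$ and $\abs{F^j(s)-F^j(t)}\ge3^{-k}$.
Choose $(k+h)$-intervals $J,J'\subset I$ with $s\in J$ and $t\in J'$.
For $s'\in J$ and $t'\in J'$ we have
\[
  \abs{F^i(s')-F^i(t')}\le2\cdot3^{-k-h},\qquad
  \abs{F^j(s')-F^j(t')}\ge3^{-k}-2\cdot3^{-k-h}\ge3^{-k-1}.
\]
Hence, for $N\ge n(k)$, the set $V_N$ cannot meet both $J$ and $J'$.
So within every $(k-1)$-interval it misses a whole $(k+h)$-interval,
whose relative length is at least $\eta=3^{-d(h+1)}$.

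Compute $k_1<k_2<\cdots$ in $S_i$ with $k_{m+1}>k_m+h$.
Applying the last observation to $k_1,\dots,k_m$ in turn shows that $V_{n(k_m)}$
has measure at most $(1-\eta)^m$.
This contradicts the randomness of $\Omega$.
\end{proof}

\section{Some results on the Turing degrees of $T$-convergent points}
\label{degrees}

For $T<d$, strong $T$-randomness cannot be replaced by Martin-L\"of
$T$-randomness in Theorem \ref{main1}.
To see this, put $\theta=T/d<1$ and $x=P(\Omega(\theta))$.
Since $P$ is $1/d$-H\"older and $\Omega(\theta)$ is $\theta$-convergent,
$x$ is $T$-convergent.
Calude, Hay and Stephan \cite{CHS11} constructed an r.e.\ real $\alpha$ with
$H(\alpha_m)=\theta m+O(1)$.
By Theorem \ref{tadaki}, $\Omega(\theta)$ satisfies the same estimate.
Lemma \ref{curve} then gives $H(x_n)=Tn+O(1)$.
So $x$ is Martin-L\"of $T$-random, but it fails condition (iv) of
Theorem \ref{main1}, because $H(\Omega_m)-m\to\infty$.

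The weaker hypothesis is nevertheless enough for Turing completeness.
The second half of the proof adapts an argument of Franklin and Ng \cite{FN11}.

\begin{theorem}\label{complete}
Let $T$ be computable with $1\le T\le d$.
Every Martin-L\"of $T$-random $T$-convergent point $x\in\R^d$ is Turing
equivalent to the halting problem.
\end{theorem}

\begin{proof}
The halting problem computes $x$, since $x$ is the limit of a computable sequence.
Fix a timing of $x$, and consider the test $\CC$ of Lemma \ref{heavy}.
If $x$ passes it, then $H(\Omega_n\mid x_n)=O(1)$ by Theorem \ref{list}.
In this case $x$ computes $\Omega$ by Meyer's theorem.

Otherwise $x$ computes, for each $k$, a stage $s(k)$ by which some $k$-heavy
neighbor of some $x_n$ has been enumerated.
If $k$ enters the halting set at stage $s$, let $\mathcal{D}_k=\mathcal{A}^*$,
where $\mathcal{A}$ is the finite set of $k$-heavy cubes enumerated by that stage.
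If $k$ never enters, let $\mathcal{D}_k=\emptyset$.
By Lemma \ref{heavy}, the sets $\bigcup_{k>j}\mathcal{D}_k$ form a Martin-L\"of
$T$-test.
So $x\notin\bigcup\mathcal{D}_k$ for all large $k$.
But if $k$ enters the halting set after stage $s(k)$,
then $x\in\bigcup\mathcal{D}_k$.
Thus, for large $k$, membership in the halting set is settled by stage $s(k)$.
\end{proof}

The situation changes abruptly when $T$ exceeds $d$.
For $1\le k<m$, Greenberg, Miller and Nies \cite{GMN20} call a set a
\textit{$k/m$-base} if there is a Martin-L\"of random tuple $(X_1,\dots,X_m)$
any $k$ of whose members jointly compute the set.
They show that these sets form an ideal of $K$-trivial sets, which depends only
on $k/m$ and grows strictly with it.
We use the following consequence of their cost function characterization,
in which $\{\omega_j\}$ is their fixed computable approximation of $\Omega$
from below:
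\textit{a $k/m$-base is computable from every Martin-L\"of random sequence lying
in $\bigcap_jO_j$, where the $O_j$ are uniformly effectively open and have
measure $O((\Omega-\omega_j)^{k/m})$.}

\begin{theorem}\label{bases}
Let $T>d$ be rational, and write $d/T=k/m$.
Then $\R^d$ contains Martin-L\"of random $T$-convergent points.
A set is computable from all of them if and only if it is a $k/m$-base.
\end{theorem}

\begin{proof}
Let $x\in\R^d$ be Martin-L\"of random and $T$-convergent, and fix a timing.
For each $j$, find $s$ with $t_s\ge\omega_j$.
Let $O_j$ be the open ball with center $a_s$ and radius
$2(c(\Omega-\omega_j))^{1/T}$.
These balls are uniformly effectively open, contain $x$, and have measure
$O((\Omega-\omega_j)^{k/m})$.
Passing to interleaved binary expansions, we conclude that $x$ computes every
$k/m$-base.

For the rest we use Peano's rule for reflecting digits.
Let $E\subset\Z/m\Z$ be nonempty, and let $t=0.u_1u_2\dots$ in base three.
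For each $i$ whose residue is in $E$, count the $j<i$ with $u_j=1$ whose residue
is not in $E$.
Write down $u_i$ if this count is even, and $2-u_i$ if it is odd.
Let $Z_E(t)$ be the real with the resulting ternary digits.

This value is the same for the two expansions $0.u_1\dots u_i222\dots$ and
$0.u_1\dots(u_i+1)000\dots$ of one number.
If the residue of $i$ is in $E$, they produce the two expansions of one number.
If it is not, the counts after place $i$ have opposite parities, and they produce
the same digits.
So $Z_E$ maps each closed ternary interval of length $3^{-mn}$ into an interval
of length $3^{-n\#E}$.
Hence it is computable and $(\#E/m)$-H\"older.

Put $X_r=Z_{\{r\}}(\Omega)$ for $r\in\Z/m\Z$.
In forming the tuple $(X_r)_r$, each digit of $\Omega$ is used once,
after a permutation which depends only on the earlier digits.
This computable operation preserves measure, so the tuple is Martin-L\"of random.
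For the same reason each $Z_E(\Omega)$ is Martin-L\"of random.

Reflection fixes the digit $1$.
So the $X_r$ with $r\in E$ reveal which $u_j$ with residue in $E$ are equal
to $1$.
For a place $i$ of residue $r\in E$, they therefore reveal the difference between
the counts used by $Z_{\{r\}}$ and by $Z_E$.
Hence they jointly compute $Z_E(\Omega)$.

Now let $\#E=k$, and put $x^E=P(Z_E(\Omega))\in\R^d$.
The map $P\circ Z_E$ is H\"older with exponent $k/(md)=1/T$,
so $x^E$ is $T$-convergent.
By Lemma \ref{curve}, $H((x^E)_n)\ge dn-O(1)$, so $x^E$ is Martin-L\"of random.
A set computable from all the points $x^E$ is computable from any $k$ of
the $X_r$, and so it is a $k/m$-base.
\end{proof}

\section{Concluding remarks}\label{conclusion}

For computable $T>1$, the part of $\Omega(T)$ can be played by the point at time
$\Omega$ on a snowflake curve.
The least dimension in which an $\Omega(T)$-like point exists is
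$\lfloor T\rfloor+1$.
At $T=d\ge2$, the random $d$-convergent points of $\R^d$ agree in initial segment
complexity and in Turing degree, but they fall into infinitely many degrees of
domination, with no greatest one.

We leave two questions open.
For $1<T<d$, does the unconditional estimate $H(x_n)=H(\Omega_{\Tn})+O(1)$ force
a $T$-convergent point to be strongly $T$-random?
For $d\ge2$, does every random $d$-convergent point of $\R^d$ compute the halting
problem with a recursive bound on the use, as $\Omega$ does?

\end{document}
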